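# On the Extension of Convex Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that two neighboring expressions of a difference-definite convex piecewise quadratic function (CPQF) extend to a convex function on the whole space. We ask whether all the expressions can be extended at once. We show that every difference-definite CPQF with $m$ pieces is the restriction of an everywhere finite, difference-definite CPQF whose largest Hessian eigenvalue is at most $\lceil m/2\rceil$ times that of the given function. This factor is best possible for every $m$ in every dimension $n\ge2$. The main tool is a Whitney theorem for convex quadratic splines. Suppose that a convex function on $R^n$ has an $M$-Lipschitz gradient which is affine on each of finitely many polyhedra. Then, for any $M'>M$, its values and gradients on their union are matched by a finite CPQF with an $M'$-Lipschitz gradient. The union need not be convex or bounded.

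**Key Words.** Convex polyhedra, difference-definite functions, piecewise quadratic functions, piecewise linear isometries, Whitney extension.

## 1. Introduction

A convex piecewise quadratic function (CPQF) is a convex function $f:R^n\to R\cup\{+\infty\}$ whose domain can be cut into finitely many convex polyhedra, called pieces, with $f$ a polynomial of degree at most two on each. It is difference-definite if the Hessians on any two neighboring pieces have a semidefinite difference. This paper is concerned with continuing such a function beyond its domain without losing its structure, and with the curvature that the continuation costs.

The difference-definite class was introduced by Sun (Ref. 1). It contains all continuously differentiable CPQFs, and it contains the monitoring functions of extended linear-quadratic programming (Ref. 2) that have a positive-definite matrix. Sun characterized it by *extensible convexity*: if two neighboring expressions are each continued over their own side of the common boundary, the result is convex on $R^n$. This treats two pieces at a time. With three or more pieces, the continued boundaries can cross outside the domain, and new pieces have to be found. It is natural to ask whether extensible convexity also holds globally.

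Convex extension has been studied at length for smooth functions. Values $\varphi$ and gradients $\gamma$ prescribed on a set $E$ come from a convex function on $R^n$ with an $M$-Lipschitz gradient if and only if

$$\varphi(x')\ge \varphi(x)+\gamma(x)^T(x'-x)+\frac{|\gamma(x')-\gamma(x)|^2}{2M},\qquad x,x'\in E. \tag{1}$$

Here, $|\cdot|$ is the Euclidean norm. This was proved by Taylor, Hendrickx, and Glineur (Ref. 3) for finite $E$, and by Azagra and Mudarra (Ref. 4) in general. Explicit formulas and refinements appear in Refs. 5–6. Without convexity, the sharp theorems are due to Wells (Ref. 7) and Le Gruyer (Ref. 8). For finite $E$, the extensions of Refs. 3 and 7 are piecewise quadratic. For infinite $E$, these results do not provide finitely many polyhedral pieces, even if the data have them. Moreover, (1) is not automatic on a convex domain. Drori (Ref. 9) found a smooth CPQF with four pieces on a half-plane whose gradient is 1-Lipschitz and which violates (1) with $M=1$, by about three percent.

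Let $L(f)$ be the largest eigenvalue of the Hessians of the expressions of $f$. Our main result is that a difference-definite CPQF $f$ with $m$ pieces has a finite, difference-definite extension $F$ with

$$L(F)\le\lceil m/2\rceil\,L(f), \tag{2}$$

and that no smaller factor works for all such $f$ if $n\ge2$. Sun's extensible convexity is the case $m=2$. For Drori's case $m=4$, the worst factor is 2.

In Section 2, we split a difference-definite CPQF into a smooth part and a polyhedral part, and we estimate the constant in (1) for the smooth part. In Section 3, we write piecewise quadratic forms as sums of squares of piecewise linear functions, subject to lower bounds on inner products. This rests on a folding theorem of Zalgaller and Krat. In Section 4, we deduce that polyhedral data satisfying (1) are interpolated by a smooth CPQF, with an arbitrarily small loss in $M$. Section 5 proves (2) and its sharpness.

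## 2. Structure of Difference-Definite Functions

As in Ref. 1, a CPQF that is to be extended is assumed to satisfy the following condition, which can be arranged by working in the affine hull of its domain.

**(C)** $\operatorname{dom}f=P_1\cup\dots\cup P_m$, where the $P_i$ are $n$-dimensional convex polyhedra with disjoint interiors.

Let $f_i$ be the expression of $f$ on $P_i$, and let $H_i$ be its Hessian. Two pieces are *neighboring* if their intersection has dimension $n-1$. Suppose that $f$ is difference-definite and that $P_i$, $P_j$ are neighboring along the hyperplane $a^Tx=b$, where $|a|=1$. By Ref. 1, Proposition 2.1, there are constants $\alpha,\beta$ such that

$$f_j(x)-f_i(x)=\alpha(a^Tx-b)^2+\beta(a^Tx-b). \tag{3}$$

**Definition 2.1.** A CPQF $g$ is *smooth* if $\nabla g_i=\nabla g_j$ on $P_i\cap P_j$ for all $i,j$. We then write $\nabla g$ for the common value. We write $M(g)$ for the infimum of the $M>0$ for which (1) holds with $\varphi=g$, $\gamma=\nabla g$, and $E=\operatorname{dom}g$.

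A smooth CPQF satisfies (3) with $\beta=0$, so it is difference-definite.

Call a segment in the domain *generic* if its endpoints lie on no facet hyperplane of a piece and it meets no intersection $P_i\cap P_j$ of dimension less than $n-1$. A generic segment passes through distinct pieces, each neighboring the next. Every segment in the domain is a limit of generic ones.

**Proposition 2.1.** If $f$ is a difference-definite CPQF, then $f=g+h$ on $\operatorname{dom}f$, where $g$ is a smooth CPQF with the same pieces and Hessians as $f$, and $h$ is a maximum of finitely many affine functions.

**Proof.** Let $H(x)=H_i$ on $\operatorname{int}P_i$. By (3), $H$ jumps by $2\alpha aa^T$ across $P_i\cap P_j$, where $a$ points into $P_j$. Apply the divergence theorem on each piece. The distributional derivative $\partial_kH_{rs}$ on the interior of $\operatorname{dom}f$ is a sum of surface measures on the sets $P_i\cap P_j$, with densities $2\alpha a_ka_ra_s$. It is therefore symmetric in $k,r,s$.

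Since the domain is convex, two applications of the Poincaré lemma give a function $g$ with a Lipschitz gradient and Hessian $H$. Extended by continuity to $\operatorname{dom}f$, it is a smooth CPQF.

The function $h=f-g$ is continuous, and it equals an affine function $h_i$ on $P_i$. Along a generic segment, its slope has the same jumps as the slope of $f$, and these are nonnegative. Hence $h$ is convex, and so $h=\max_ih_i$ on $\operatorname{dom}f$. $\square$

We call $g$ the *smooth part* of $f$. Its Hessians determine it up to an affine function.

The next proof adds inequalities along a subdivided segment, as is done in Ref. 9. Because neighboring Hessians are comparable, two pieces can be handled in each step.

**Proposition 2.2.** Let $g$ be a smooth CPQF with $m$ pieces and $L(g)>0$. Then $M(g)\le\lceil m/2\rceil L(g)$, and the inequality is strict if $m\ge3$.

**Proof.** Scale $g$ so that $L(g)=1$, and let $k=\lceil m/2\rceil$. By continuity, it suffices to consider generic segments $[x,x']$. Put

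$$D=g(x')-g(x)-\nabla g(x)^T(x'-x),\qquad \Delta=\nabla g(x')-\nabla g(x).$$

Group the pieces met by the segment into consecutive pairs, the last group possibly being a single piece. This cuts $x'-x$ into vectors $d_1,\dots,d_r$, with $r\le k$. The two Hessians in group $j$ can be written as $A_j$ and $A_j+B_j$, where $A_j$, $B_j$, and $R_j=I-A_j-B_j$ are positive semidefinite. Let $e_j=\theta_jd_j$, $0<\theta_j\le1$, be the part of $d_j$ on which the Hessian is $A_j+B_j$. For a single piece, take $B_j=0$ and $\theta_j=1$. The increment of the gradient over group $j$ is

$$\Delta_j=A_jd_j+B_je_j .$$

Write $|v|_A^2=v^TAv$. Integration along the segment gives

$$2D\ge\sum_j\big(|d_j|_{A_j}^2+|e_j|_{B_j}^2\big)+2\sum_{i<j}\Delta_i^Td_j .$$

The only terms omitted are $2e_j^TB_j(d_j-e_j)\ge0$, which occur when the larger Hessian of group $j$ comes first. Also, $\Delta_i^Td_j\ge0$, because all the $d_j$ and $e_j$ are positive multiples of one vector. For any $v$, we have

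$$|d_j|_{A_j}^2+|e_j|_{B_j}^2=2v^T\Delta_j-|v|^2+|d_j-v|_{A_j}^2+|e_j-v|_{B_j}^2+|v|_{R_j}^2 .$$

Taking $v=\Delta/r$ and summing, we get

$$2D-\frac{|\Delta|^2}{r}\ge\sum_j\big(|d_j-v|_{A_j}^2+|e_j-v|_{B_j}^2+|v|_{R_j}^2\big)+2\sum_{i<j}\Delta_i^Td_j\ge0. \tag{4}$$

Thus, $M(g)\le k$.

Now let $k\ge2$, and suppose that $M(g)=k$. Then $|\Delta|^2/(2D)\to k$ along some sequence of generic segments, and (4) forces $r=k$ eventually. Divide all the vectors by $|v|$. Pass to a subsequence on which the matrices are fixed and $v$ tends to a unit vector $v_*$. By (4),

$$A_j(d_j-v_*)\to0,\qquad B_j(e_j-v_*)\to0,\qquad R_jv_*=0,\qquad \Delta_1^Td_2\to0 .$$

Consider $j=2$. The number $v_*^TB_2e_2$ is either identically zero or eventually positive. Hence, eventually,

$$v_*^Td_2=v_*^TA_2d_2+v_*^TB_2e_2/\theta_2\ \ge\ v_*^TA_2d_2+v_*^TB_2e_2,$$

and the right side tends to $v_*^T(A_2+B_2)v_*=1$.

Consider $j=1$. If $A_1v_*\ne0$, then $v_*^TA_1d_1$ and $d_1^TA_1d_1$ have the same positive limit. Since $d_2$ is a positive multiple of $d_1$, we eventually have

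$$v_*^TA_1d_2\le2d_1^TA_1d_2 .$$

This also holds if $A_1v_*=0$. In the same way, $v_*^TB_1d_2\le2e_1^TB_1d_2$. Adding, we get $v_*^Td_2\le2\Delta_1^Td_2\to0$, a contradiction. $\square$

## 3. Piecewise Definite Forms as Sums of Squares

**Definition 3.1.** A *conic set* is a finite union of polyhedral convex cones. A map on a conic set $G$ is *piecewise linear* if $G$ is a finite union of such cones, on each of which the map is linear. A function $q$ on $G$ is a *piecewise definite form* if $G$ is a finite union of such cones $C$, on each of which $q$ agrees with a quadratic form that is positive definite on the span of $C$.

We use the following theorem. It was proved by Zalgaller (Ref. 10) in low dimensions and by Krat (Ref. 11) in general; see also Ref. 12, Section 1 and Theorem 2.6.

**Folding Theorem.** Let each simplex of a finite simplicial complex carry a Euclidean metric, and let these metrics agree on common faces. Then there is a continuous map of the complex into some $R^N$ which is an affine isometry on each simplex of a finite subdivision.

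**Proposition 3.1.** Every piecewise definite form $q$ on a conic set $G$ equals $|z|^2$ for some piecewise linear map $z:G\to R^N$.

**Proof.** Triangulate $G$ by simplicial cones on which $q$ is quadratic, and choose a generator on each ray of the triangulation. Replace each cone by the convex hull of its generators and the origin, with the metric given by $q$. Apply the Folding Theorem, and translate so that $z(0)=0$. On the simplices of the subdivision that contain the origin, $z$ is linear and $|z|^2=q$. These simplices cover a neighborhood of the origin in $G$. Extend $z$ from there by positive homogeneity. $\square$

We also need an elementary fact. Let $T$ be piecewise linear on a whole Euclidean space, with $|T(y)|=|y|$ for all $y$. Then $T$ preserves the length of every segment, so it is nonexpansive. Therefore,

$$T(y)^TT(y')\ge y^Ty'. \tag{5}$$

**Proposition 3.2.** Let $q$ be a piecewise definite form on $G\subset R^n$, and let $\delta>0$. Let $G_1,\dots,G_r$ be conic subsets of $G$, and let $z_i:G_i\to R^{N_i}$ be piecewise linear maps with $q(p)=\delta|p|^2+|z_i(p)|^2$ on $G_i$. Then there is a piecewise linear map $Z$ on $G$ such that $|Z|^2=q$ and

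$$Z(p)^TZ(p')\ge\delta p^Tp'+z_i(p)^Tz_i(p'),\qquad p,p'\in G_i,\quad i=1,\dots,r. \tag{6}$$

**Proof.** The idea is to attach a Euclidean space to $G$ along each $G_i$ and to fold the resulting set.

Extend $z_i$ to a piecewise linear map on $R^n$. To do so, triangulate $R^n$ by cones refining those of $z_i$, and assign the value zero to the generators outside $G_i$. Let $\rho_i(p)$ be the $\ell_1$ distance from $p$ to $G_i$, which is piecewise linear. We work in

$$R^n\times\prod_{i=1}^r(R^{N_i}\times R),$$

and we identify $G$ with $G\times\{0\}$. For $(p,w)\in R^n\times R^{N_i}$, let $\iota_i(p,w)$ be the point with first component $p$, with $i$th block $(w-z_i(p),\rho_i(p))$, and with all other blocks zero. The map $\iota_i$ is injective and piecewise linear. Let $X_i$ be its image.

The point $\iota_i(p,w)$ can lie in $G$ or in another $X_j$ only if its $i$th block vanishes. In that case, $p\in G_i$ and $w=z_i(p)$, and the point is $p$ itself. Hence the formulas

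$$Q=q\ \text{ on }G,\qquad Q(\iota_i(p,w))=\delta|p|^2+|w|^2$$

consistently define a piecewise definite form on $G\cup X_1\cup\dots\cup X_r$. By Proposition 3.1, $Q=|Z|^2$ with $Z$ piecewise linear.

The map $Z\circ\iota_i$ preserves the Euclidean norm $(\delta|p|^2+|w|^2)^{1/2}$ on all of $R^n\times R^{N_i}$. Applying (5) at $(p,z_i(p))$ and $(p',z_i(p'))$ gives (6). $\square$

**Definition 3.2.** A *constraint* on $G$ is a triple $(C,C',b)$, where $C,C'\subset G$ are polyhedral convex cones and $b$ is a bilinear form. It is *strict* for $q$ if, for some $c>0$,

$$q(p)+q(p')-2b(p,p')\ge c|p-p'|^2,\qquad p\in C,\ p'\in C'. \tag{7}$$

**Proposition 3.3.** Let $q$ be a piecewise definite form on $G\subset R^n$, and let finitely many strict constraints be given. Then there is a piecewise linear map $z$ on $G$ such that $|z|^2=q$ and, for each constraint,

$$z(p)^Tz(p')\ge b(p,p'),\qquad p\in C,\ p'\in C'. \tag{8}$$

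**Proof.** We use induction on $n$. The case $G=\{0\}$, and hence the case $n=0$, is trivial.

Subdivide the constraints so that each of their cones lies in one of the cones on which $q$ is quadratic. All these cones, of both kinds, will be called cells. Take one $c$ that serves for all the constraints. Choose $\delta\in(0,c)$ so small that $q_0(p)=q(p)-\delta|p|^2$ is piecewise definite. Put $b_0(p,p')=b(p,p')-\delta p^Tp'$. Then $q_0$ and $b_0$ satisfy (7) with $c_0=c-\delta$.

*Step 1. Reduction near a ray.* Fix $e\in G$ with $q_0(e)=1$, and write $p=se+w$, where $w\perp e$. For a cell $C$ containing $e$, let $C_e$ be its orthogonal projection on $e^\perp$. Near $e$, the cell coincides with $Re+C_e$. Let $G_e$ be the union of the cones $C_e$. Completing the square in each cell gives, near $e$,

$$q_0(p)=r^2+q_1(w),\qquad r=s+l(w).$$

Here, $l$ is piecewise linear and $q_1$ is piecewise definite on $G_e$. Both are well defined, since they are determined by the values $q_0(e+\tau w)$ for small $\tau>0$.

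Consider a constraint with $e\in C\cap C'$. Since $p=re+(w-l(w)e)$, we can write

$$b_0(p,p')=\beta rr'-r'\kappa(w)-r\kappa'(w')+b_1(w,w'),$$

where $\kappa,\kappa'$ are linear and $b_1$ is bilinear. By (7), $\beta=b_0(e,e)\le1$. Call the constraint active if $\beta=1$.

For an active constraint, take $r=r'=1$ in (7). With $\|\cdot\|$ denoting the $\ell_1$ norm, there is $\rho>0$ such that

$$q_1(w)+q_1(w')-2b_1(w,w')+2\kappa(w)+2\kappa'(w')\ge c_0|w-w'|^2 \tag{9}$$

for $w\in C_e$ and $w'\in C'_e$ with $\|w\|,\|w'\|\le\rho$. Setting one variable to zero and letting the other tend to zero shows that $\kappa\ge0$ on $C_e$ and $\kappa'\ge0$ on $C'_e$.

Since $q_1$ is piecewise definite, there are $\lambda\ge1$ and $c_1\in(0,c_0]$ such that

$$q_1(w)+q_1(w')-2b_1(w,w')\ge c_1|w-w'|^2 \tag{10}$$

whenever one of $\|w\|,\|w'\|$ is at least $\lambda$ times the other. Put $t=\lambda/\rho$ and

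$$b_2(w,w')=b_1(w,w')-t\kappa(w)\|w'\|-t\|w\|\kappa'(w').$$

We claim that (10) holds on all of $C_e\times C'_e$ when $b_1$ is replaced by $b_2$. As $b_2\le b_1$, only the case where the two norms are within a factor $\lambda$ of each other needs attention. Scale $(w,w')$ so that the larger norm is $\rho$. Then $t\|w\|\ge1$ and $t\|w'\|\ge1$, so $b_2\le b_1-\kappa(w)-\kappa'(w')$. The claim now follows from (9).

After $C_e$ and $C'_e$ are cut by the orthants, $b_2$ is bilinear. The active constraints thus give finitely many strict constraints for $q_1$ in the $(n-1)$-dimensional space $e^\perp$. Let $z_1$ be a map given for them by the induction hypothesis.

*Step 2. A solution near the ray.* Define $z_e(p)=(r,z_1(w))$. Then $|z_e|^2=q_0$ near $e$. For an active constraint,

$$z_e(p)^Tz_e(p')-b_0(p,p')\ge\kappa(w)\,(r'-t\|w'\|)+\kappa'(w')\,(r-t\|w\|),$$

which is nonnegative for $p,p'$ near $e$. If $\beta<1$, the left side is positive near $(e,e)$ by continuity. If $e\notin C\cap C'$, the constraint is vacuous near $(e,e)$.

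Let $O_e$ be the cone generated by a sufficiently small cube centered at $e$. Both sides of (8) are positively homogeneous in each variable separately. Hence $z_e$ solves the problem for $q_0$ and the forms $b_0$ on $G\cap O_e$.

*Step 3. Nearby pairs.* The set $S=\{p\in G\mid q(p)=1\}$ is compact, so the interiors of finitely many cones $O_e$ cover it. There is $\varepsilon>0$ such that any $p,p'\in S$ with $|p-p'|<\varepsilon$ lie in a common cone of this cover. Apply Proposition 3.2 to the corresponding maps $z_e$. We obtain $Z:G\to R^N$, where we may take $N\ge2$, such that $|Z|^2=q$ and (8) holds for all such pairs.

*Step 4. Distant pairs.* If $p,p'\in S$ belong to the two cones of a constraint and $|p-p'|\ge\varepsilon$, then (7) gives

$$b(p,p')\le1-c\varepsilon^2/2 .$$

The reflections of a dihedral group fold the plane onto the wedge of polar angles $[0,\pi/\nu]$, by a map that is piecewise linear and preserves norms. Apply this map successively to the coordinate pairs $(y_1,y_2),\dots,(y_1,y_N)$, and call the composition $\Phi$. Similar foldings are used in Ref. 13.

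Every unit vector $y$ in the image of $\Phi$ has $y_1\ge0$ and $|y_j|\le\sin(\pi/\nu)$ for $j\ge2$. For large $\nu$, any two such vectors have inner product at least $1-c\varepsilon^2/2$. Thus $z=\Phi\circ Z$ satisfies (8) for distant pairs in $S$. By (5), it still does so for nearby pairs. Homogeneity completes the proof. $\square$

## 4. Interpolation of Polyhedral Data

We first interpolate values and subgradients. The CPQF in the next statement may have a domain of any dimension.

**Proposition 4.1.** Let $\Gamma\subset R^n\times R^n$ be a union of finitely many nonempty convex polyhedra $\Gamma_i$. Let $u:\Gamma\to R$ and $\mu>0$ satisfy

$$u(p',y')\ge u(p,y)+y^T(p'-p)+(\mu/2)|p'-p|^2 \tag{11}$$

for all $(p,y),(p',y')\in\Gamma$. Then there is a CPQF $\psi$ such that $\psi(p)=u(p,y)$ and $y\in\partial\psi(p)$ for all $(p,y)\in\Gamma$.

**Proof.** We abbreviate $u(p,y)$ and $u(p',y')$ by $u$ and $u'$.

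*Step 1. Passage to cones.* Along a segment in $\Gamma_i$ with velocity $(\dot p,\dot y)$, inequality (11), used in both orders, gives $\dot u=y^T\dot p$. Hence,

$$2(u'-u)=(y+y')^T(p'-p)\quad\text{for }(p,y),(p',y')\in\Gamma_i. \tag{12}$$

Also, the derivative of $2u-y^Tp$ along the segment is $y^T\dot p-\dot y^Tp$, which is constant. So $2u-y^Tp$ is affine on $\Gamma_i$. For a constant $K\ge0$, put

$$\hat p=(p,1),\qquad \hat y=(y,\ 2u-y^Tp+K).$$

The points $(\hat p,\hat y)$ coming from $\Gamma_i$ form a polyhedron. Let $\hat\Gamma_i$ be the closed cone that it generates, which is polyhedral. For any $a=(\hat p,\hat y)\in\hat\Gamma_i$, call the last coordinate $s$ of $\hat p$ the level of $a$. By (12), bilinearity, and continuity,

$$\hat y^T\hat p'=\hat y'^T\hat p\quad\text{whenever }a,a'\text{ lie in the same }\hat\Gamma_i. \tag{13}$$

For $a\in\hat\Gamma_i$ and $a'\in\hat\Gamma_j$, let

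$$\Theta(a,a')=\hat y^T\hat p+\hat y'^T\hat p'-2\hat y^T\hat p' .$$

At level one, $\Theta=2[u'-u-y^T(p'-p)]$. Thus $\Theta\ge\mu|\hat p-\hat p'|^2$ whenever $s=s'$. This follows from homogeneity if the level is positive, and then from continuity if it is zero.

We claim that, for large $K$ and arbitrary levels,

$$\Theta(a,a')\ge(\mu/2)|\hat p-\hat p'|^2. \tag{14}$$

First take $K=0$. By the Minkowski–Weyl theorem, $a=sa_0+a_\infty$, where $a_0=(\hat p_0,\hat y_0)$ lies in a fixed polytope at level one in $\hat\Gamma_i$, and $a_\infty\in\hat\Gamma_i$ has level zero. With $\tau=s'-s$, the point $a+\tau a_0$ belongs to $\hat\Gamma_i$ and has level $s'$. By (13),

$$\Theta(a+\tau a_0,a')=\Theta(a,a')+2\tau\hat y_0^T(\hat p-\hat p')+\tau^2\hat y_0^T\hat p_0 .$$

The left side is at least $\mu|\hat p-\hat p'+\tau\hat p_0|^2$. Since $a_0$ is bounded, there is a constant $\Lambda$ such that

$$\Theta(a,a')\ge\mu|\hat p-\hat p'|^2-\Lambda|\tau||\hat p-\hat p'|-\Lambda\tau^2 .$$

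Passing from $K=0$ to a general $K$ adds $Ks$ to the last coordinate of $\hat y$, and so adds $K\tau^2$ to $\Theta$. Hence (14) holds with $K=\Lambda+\Lambda^2/(2\mu)$. We fix this value.

*Step 2. The constraints.* Let $G$ be the set of all $\hat p$ that occur in the cones $\hat\Gamma_i$. Using (14) in both orders with $\hat p=\hat p'$, we see that $q(\hat p)=\hat y^T\hat p$ is well defined on $G$.

Fix a finite set of generators $(\hat p_j,\hat y_j)$ for each $\hat\Gamma_i$. Let $J$ be a subset of the generators of one such cone for which the $\hat p_j$ are linearly independent. Let $C_J$ be the cone generated by these $\hat p_j$, and let $Y_J$ be a linear map with $Y_J\hat p_j=\hat y_j$ for $j\in J$. By Carathéodory's theorem, the cones $C_J$ cover $G$.

On $C_J$, we have $q(\hat p)=(Y_J\hat p)^T\hat p$. By (13) and (14), this form is positive definite on $C_J-C_J$. So $q$ is piecewise definite. By (14), each constraint on $C_J\times C_{J'}$ with the form $(Y_J\hat p)^T\hat p'$ is strict. Let $z$ be given by Proposition 3.3.

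We now show that

$$\hat y^T\hat p'\le z(\hat p)^Tz(\hat p'),\qquad(\hat p,\hat y)\in\hat\Gamma_i,\quad \hat p'\in G. \tag{15}$$

Using the generators of $\hat\Gamma_i$, consider the linear program

$$\max\Big\{\sum_j\lambda_j\hat y_j^T\hat p'\ \Big|\ \sum_j\lambda_j\hat p_j=\hat p,\ \lambda\ge0\Big\}.$$

Its value is at least $\hat y^T\hat p'$, and it is finite by (14). It therefore has a basic optimal solution, which is supported on one of the sets $J$. Thus $\hat p\in C_J$ and $\hat y^T\hat p'\le(Y_J\hat p)^T\hat p'$, and (15) follows.

*Step 3. The function.* Let $W$ be the convex cone generated by the graph of $z$. It is polyhedral. Define

$$\psi(p')=\inf\big\{(|\zeta|^2-K)/2\ \big|\ ((p',1),\zeta)\in W\big\}.$$

This function is bounded below, and it is the value function of a convex quadratic program. Hence it is a CPQF (Ref. 14, Proposition 11.32).

Take $(p,y)\in\Gamma$ and the corresponding $(\hat p,\hat y)$ at level one. Then $|z(\hat p)|^2=q(\hat p)=2u+K$, so $\psi(p)\le u$. By (15), the linear inequality $\hat y^T\hat p'\le z(\hat p)^T\zeta$ holds for $(\hat p',\zeta)$ in the graph of $z$, and hence on $W$. For $((p',1),\zeta)\in W$, it follows that

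$$\frac{|\zeta|^2-K}{2}\ge z(\hat p)^T\zeta-\frac{|z(\hat p)|^2+K}{2}\ge\hat y^T(p',1)-u-K=u+y^T(p'-p).$$

Therefore, $\psi(p)=u$ and $y\in\partial\psi(p)$. $\square$

The passage from subgradients to gradients uses conjugation, in the same way as Ref. 3 does for finite sets.

**Proposition 4.2.** Let $E$ be a union of finitely many nonempty convex polyhedra in $R^n$, of any dimensions. Let $\varphi:E\to R$ and $\gamma:E\to R^n$ satisfy (1) for some $M>0$, and let $\gamma$ be affine on each polyhedron. Then, for every $M'>M$, there is a finite smooth CPQF $F$ such that

$$F=\varphi\ \text{ and }\ \nabla F=\gamma\ \text{ on }E,\qquad L(F)\le M'.$$

**Proof.** For $x\in E$, put

$$p=\gamma(x),\qquad y=x-p/M',\qquad u=x^Tp-\varphi(x)-|p|^2/(2M').$$

The pair $(p,y)$ determines $x$, and these pairs form a finite union of polyhedra. Direct calculation gives

$$u'-u-y^T(p'-p)=\big[\varphi(x)-\varphi(x')-p'^T(x-x')\big]-|p'-p|^2/(2M').$$

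By (1), condition (11) holds with $\mu=1/M-1/M'$. Take $\psi$ from Proposition 4.1, and let $F$ be the conjugate of $\psi+|\cdot|^2/(2M')$.

The conjugate of a CPQF is a CPQF (Ref. 14, Theorem 11.14). The conjugate of a proper closed function that is strongly convex with modulus $1/M'$ is finite and has an $M'$-Lipschitz gradient (Ref. 14, Proposition 12.60). Finally, $x=y+p/M'$ is a subgradient of $\psi+|\cdot|^2/(2M')$ at $p$. Hence $\nabla F(x)=p$ and

$$F(x)=x^Tp-u-|p|^2/(2M')=\varphi(x).\qquad\square$$

Convexity of the data is not essential.

**Corollary 4.1.** Let $F_0:R^n\to R$ have an $M$-Lipschitz gradient, $M>0$, which is affine on each of finitely many convex polyhedra. For every $M'>M$, there is a piecewise quadratic function on $R^n$, with finitely many polyhedral pieces and an $M'$-Lipschitz gradient, whose values and gradients agree with those of $F_0$ on these polyhedra.

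**Proof.** The convex function $F_0+M|\cdot|^2/2$ satisfies (1) with constant $2M$. Apply Proposition 4.2 with the larger constant $M+M'$, and subtract $M|\cdot|^2/2$. The eigenvalues of the resulting Hessians lie in $[-M,M']$. $\square$

## 5. Extension of the Difference-Definite CPQF

**Proposition 5.1.** (Global Extensible Convexity) Let $f$ be a difference-definite CPQF with $m$ pieces. Then there is a finite, difference-definite CPQF $F$ on $R^n$ such that

$$F=f\ \text{ on }\operatorname{dom}f,\qquad L(F)\le\lceil m/2\rceil L(f).$$

If $f$ is smooth, then $F$ can be chosen smooth.

**Proof.** Write $f=g+h$ as in Proposition 2.1, taking $h=0$ if $f$ is smooth. Then $L(g)=L(f)$. We extend $g$ to a finite smooth CPQF $\tilde g$ with $L(\tilde g)\le\lceil m/2\rceil L(g)$.

If $m=1$ or $L(g)=0$, then $g$ has a single expression, which we use everywhere. If $m=2$, we use each expression on its own side of the common boundary, as in Ref. 1, Corollary 2.1. In the remaining case, Proposition 2.2 gives $M(g)<\lceil m/2\rceil L(g)$. We then apply Proposition 4.2 with $E=\operatorname{dom}f$ and $M'=\lceil m/2\rceil L(g)$.

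The function $h$, being a maximum of affine functions, is already defined on $R^n$. Put $F=\tilde g+h$. It is a finite CPQF. On two neighboring pieces, its Hessians are those of equal or neighboring pieces of $\tilde g$. Hence $F$ is difference-definite, and $L(F)=L(\tilde g)$. $\square$

The same argument identifies the curvature required by an individual function.

**Corollary 5.1.** Let $f$ be a difference-definite CPQF with smooth part $g$. The infimum of $L(F)$ over all finite, difference-definite CPQFs $F$ that extend $f$ is $M(g)$.

**Proof.** Proposition 4.2 and the addition of $h$ give an extension with $L(F)\le M'$ for any $M'>M(g)$.

Conversely, let $F$ be such an extension, and let $\tilde g$ be its smooth part. Then $\tilde g$ is convex on $R^n$ and has an $L(F)$-Lipschitz gradient. So it satisfies (1) for every $M>L(F)$. On $\operatorname{dom}f$, the smooth functions $\tilde g$ and $g$ have the same Hessian almost everywhere, so they differ by an affine function. Hence $M(g)\le L(F)$. $\square$

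**Proposition 5.2.** Let $n\ge2$, $m\ge1$, and $\varepsilon>0$. There is a smooth CPQF $f$ with $m$ pieces, defined on a half-space, such that $L(f)>0$ and

$$M(f)\ge(\lceil m/2\rceil-\varepsilon)L(f).$$

Consequently, the factor in Proposition 5.1 cannot be lowered. The same lower bound applies to the Lipschitz constant of the gradient of any differentiable convex extension of $f$, whether piecewise quadratic or not.

**Proof.** It suffices to treat $n=2$, since unused variables can be added. Let $k=\lceil m/2\rceil$ and $0<\delta<1$. For $j=1,\dots,k$, put

$$a_j=\delta^{k+1-j},\qquad w_j=(a_j,1)^T.$$

Define $\alpha_1=0$, $\beta_j=\alpha_j+1/a_j$, and $\alpha_{j+1}=\beta_j+1$. Let $I_j=[\alpha_j,\beta_j]$, except that $I_1$ is prolonged to $-\infty$ and, if $m$ is odd, $I_k$ is prolonged to $+\infty$. Choose a continuously differentiable function $\chi_j$ on $R$ with $\chi_j''=1$ inside $I_j$ and $\chi_j''=0$ outside. Set

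$$f(s,t)=\sum_{j=1}^ka_j^2\,\chi_j(s+t/a_j),\qquad t\ge0 .$$

The $j$th term has Hessian $w_jw_j^T$ where $s\in I_j-t/a_j$, and Hessian zero elsewhere. Since $1/a_j$ decreases with $j$, these $k$ regions are disjoint in the half-plane $t\ge0$. The rest of the half-plane consists of $m-k$ convex regions on which $f$ is affine. Thus $f$ is a smooth CPQF with $m$ pieces, and $L(f)=1+\delta^2$.

Take $x=(0,0)$ and $x'=(\beta_k,0)$, and define $D$ and $\Delta$ as in the proof of Proposition 2.2. The gradient increases by $w_j$ over $[\alpha_j,\beta_j]\times\{0\}$. So $\Delta=\sum_jw_j$ and $|\Delta|\ge k$. Also,

$$2D=\sum_{j=1}^k\big[1+2a_j(\beta_k-\beta_j)\big],\qquad a_j(\beta_k-\beta_j)=\sum_{i>j}(a_j+a_j/a_i)\le2(k-j)\delta .$$

Hence $2D\le k+2k(k-1)\delta$, and

$$\frac{M(f)}{L(f)}\ge\frac{k}{[1+2(k-1)\delta]\,(1+\delta^2)} .$$

The right side tends to $k$ as $\delta\to0$. The last two assertions follow from Corollary 5.1 and from the necessity of (1). $\square$

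**Remark 5.1.** If the pieces are boxes, no curvature is lost. By Ref. 1, Proposition 3.2, $f$ is then a convex quadratic function plus a separable CPQF. Prolonging the outermost expressions of each one-dimensional summand introduces no new Hessian. Proposition 5.2 shows that this benefit of boxes disappears once the boundaries are allowed to tilt.

**Remark 5.2.** First-order methods are often analyzed for a sum of a globally smooth convex function and a nonsmooth convex term. Ref. 9 points out that global smoothness is a real restriction in constrained problems. By the proof of Proposition 5.1, every difference-definite CPQF has this form. The nonsmooth term is polyhedral and includes the constraints. The smooth term is a finite CPQF whose gradient has Lipschitz constant at most $\lceil m/2\rceil L(f)$.

## 6. Conclusions

Extensible convexity holds globally. Every difference-definite CPQF extends to the whole space within its own class, and so does every smooth CPQF. The infimal curvature of a difference-definite extension is the best constant in (1) for the smooth part. For $m$ pieces in two or more variables, the worst ratio of this constant to the original curvature is exactly $\lceil m/2\rceil$. More generally, data on a finite union of polyhedra that satisfy (1) and have a piecewise affine gradient can be interpolated by a smooth CPQF, with an arbitrarily small loss in the constant.

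We have not determined whether $M'=M$ is always possible in Proposition 4.2, although no loss occurs in (2). The construction gives no estimate for the number of new pieces. The extension of difference-indefinite functions is not treated here.
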